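# Lopsided Zolotarev numbers of two intervals: sharp bounds and explicit shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The type-$(p,q)$ Zolotarev numbers $\xi_{p,q}$ govern the ADI iteration with unequal numbers of left and right steps. For two disjoint real intervals, they are given by Chebyshev's formula when $q=0$ and by Zolotarev's formula when $p=q$. These two cases are shown to be extremal. Written in terms of the Levin–Saff exponent $M$, the first formula is a lower bound and the second is an upper bound for every type, so that $\operatorname{sech}M\le\xi_{p,q}\le4e^{-M}$. The upper bound is met by explicit shifts, whose Zolotarev ratio is at most twice the optimum. For fixed intervals, $\xi_{p,q}\sim4e^{-M}$ as $\min(p,q)\to\infty$. Applications are given to choosing the cheapest mix of steps, to deciding when a one-sided iteration is best, and to equations with a real nonnormal coefficient on the expensive side and a Hermitian one on the cheap side.

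## 1. Introduction

The Sylvester matrix equation $AX-XB=C$ is called *lopsided* when shifted solves with one coefficient cost much more than those with the other [2]. The generalized ADI method of Levin and Saff [9], and its low-rank form g-fADI due to Batakci and Wilber [2], are designed for this situation. They take $q$ left steps (solves with $A-\beta_jI$) and $p$ right steps (solves with $B-\alpha_iI$). In exact arithmetic, starting from zero, the error is

$$
X_{p+q}-X=-r(A)\,X\,r^{-1}(B),\qquad r(z)=\prod_{i=1}^p(z-\alpha_i)\Big/\prod_{j=1}^q(z-\beta_j). \tag{1.1}
$$

Suppose that $A$ and $B$ are Hermitian, with spectra in disjoint intervals. Two kinds of run can then be planned exactly: one-sided runs ($q=0$) with Chebyshev's shifts, and balanced runs ($p=q$) with Zolotarev's. Between these, the asymptotic rate is known [9], and the optimal shifts are found iteratively [2, 8]. Batakci and Wilber report that their computation can become unstable when $p$ and $q$ are far apart, and they leave the optimization of the total cost aside.

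We ask whether the two solvable cases are also the extreme ones. Once the asymptotic rate is accounted for, can an intermediate type do better than Chebyshev's, or worse than Zolotarev's? We prove that it can do neither.

### 1.1. Generalized Zolotarev numbers

Let $\mathcal R_{p,q}$ be the set of complex rational functions with numerator degree at most $p$ and denominator degree at most $q$.

> **(Z3) Zolotarev's third problem.** For disjoint compact sets $E$ and $F$, determine
> $$\xi_{p,q}(E,F)=\inf_{0\ne r\in\mathcal R_{p,q}}\xi(r),\qquad \xi(r)=\frac{\sup_E|r|}{\inf_F|r|}.$$

For Hermitian $A$ and $B$ with spectra in $E$ and $F$, the relative 2-norm error in (1.1) is at most $\xi(r)$. The *exponent* of the type $(p,q)$ is

$$
M=M(p,q)=-\lim_{n\to\infty}\tfrac1n\log\xi_{np,nq}. \tag{1.2}
$$

In the notation of [2], $M=(p+q)\mathscr F\big(p/(p+q)\big)$. For intervals it is an elliptic integral, given in (2.8).

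Let $K$ be the complete elliptic integral of the first kind, and let

$$
\mu(\xi)=\frac{\pi K(\sqrt{1-\xi^2})}{2K(\xi)}
$$

be the Grötzsch modulus. It decreases from $\infty$ to $0$ on $(0,1)$, and $\mu^{-1}(M)=4e^{-M}(1+O(e^{-2M}))$ as $M\to\infty$. The two classical solutions read $\xi_{p,0}=\operatorname{sech}M$ and $\xi_{p,p}=\mu^{-1}(M)$ [1, 5].

**Theorem 1.1.** *Let $E$ and $F$ be disjoint compact real intervals of positive length. For all nonnegative integers $p,q$, not both zero,*

$$
\operatorname{sech}M\;\le\;\xi_{p,q}(E,F)\;\le\;\mu^{-1}(M)\;\le\;4e^{-M}.
$$

*The function $r$ given by Algorithm 1 satisfies $\xi(r)\le\mu^{-1}(M)\le2\,\xi_{p,q}(E,F)$.*

The first inequality is an equality for $q=0$ and the second for $p=q$, so neither can be improved as a function of $M$. Moreover, the constant 4 is the right one for every fixed positive ratio $p/q$.

**Theorem 1.2.** *Fix $E$ and $F$ as in Theorem 1.1, and let $n=\min(p,q)\to\infty$. Then, uniformly in $\max(p,q)$,*

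$$
\xi_{p,q}(E,F)=4e^{-M}\Big(1+O\big(n^{-1/3}\log^{4/3}n\big)\Big).
$$

*The same formula holds for $\xi(r)$, with $r$ from Algorithm 1.*

### 1.2. A model problem

Table 1 compares Theorem 1.1 with Zolotarev numbers computed in [2]. The first three rows have $E=[-1/4,-1/16]$ and $F=[1/8,2]$. The last has $E=[-1,-1/8]$ and $F=[1/8,3]$.

*Table 1. The bounds of Theorem 1.1 and the values reported in [2].*

| $(p,q)$ | $M$ | $\operatorname{sech}M$ | $\xi_{p,q}$ | $\mu^{-1}(M)$ |
|---|---|---|---|---|
| $(8,0)$ | 14.10 | $1.5\cdot10^{-6}$ | $1.5\cdot10^{-6}$ | $3.0\cdot10^{-6}$ |
| $(6,2)$ | 15.95 | $2.4\cdot10^{-7}$ | $3.9\cdot10^{-7}$ | $4.7\cdot10^{-7}$ |
| $(4,4)$ | 13.10 | $4.1\cdot10^{-6}$ | $8.2\cdot10^{-6}$ | $8.2\cdot10^{-6}$ |
| $(15,5)$ | 28.46 | $8.7\cdot10^{-13}$ | $1.5\cdot10^{-12}$ | $1.7\cdot10^{-12}$ |

### 1.3. Organization

Section 2 reviews earlier work, proves the lower bound, and constructs the shifts. Section 3 proves the upper bound and Theorem 1.2, both from one comparison identity. Section 4 gives applications.

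## 2. Explicit shift parameters

Zolotarev numbers are invariant under affine maps, and $\xi_{p,q}(E,F)=\xi_{q,p}(F,E)$. Unless stated otherwise, we therefore assume

$$
E=[-1,1],\qquad F=[a,c],\qquad 1<a<c,\qquad k=p-q\ge0 .
$$

### 2.1. Known bounds and shift selection methods

For $p=q$, Gonchar [6] found the decay rate on general condensers. Beckermann and Townsend [5] give the bound $4e^{-M}$ for intervals, starting from Zolotarev's exact solution. Rubin, Townsend, and Wilber [10] bound balanced Zolotarev numbers of planar sets using Faber rational functions.

For $p\ne q$, Levin and Saff [9] identified the limit (1.2) and analyzed two intervals. Le Bailly and Thiran [8] extended this analysis. They gave an explicit rule for choosing $(p,q)$ when $p+q$ is fixed, characterized the extremal function, and proposed a Remez algorithm. They also made numerical comparisons with Fejér–Walsh and Leja–Bagby points, which are optimal in the sense of the limit (1.2). We know of no earlier upper bound that is within an absolute constant of $\xi_{p,q}$ for all types and all pairs of intervals.

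Our poles come from splitting an equilibrium measure into pieces of equal mass, a standard device [11, §VI.4]. The closest quantitative result is that of Beckermann and Helart [3]. For a related weighted polynomial problem, they show that such a discretization loses at most a universal factor, which they bound by $e^{15383}$.

The tools in this section are classical, and we include proofs in the form we need. The new step is Proposition 3.2, which compares the discretization directly with Zolotarev's solution.

### 2.2. Choosing the zeros

Let $g(z,t)$ be the Green function of $\Omega=\hat{\mathbb C}\setminus E$, extended by zero on $E$. Let $\Phi(z)=z+\sqrt{z^2-1}$ map $\Omega$ onto the exterior of the unit disk, so that $g(z,\infty)=\log|\Phi(z)|$. For real $t>1$,

$$
g(z,t)=\log|\Phi_t(z)|,\qquad \Phi_t(z)=\frac{1-\Phi(t)\Phi(z)}{\Phi(z)-\Phi(t)} .
$$

The function $\Phi_t$ is a real Möbius transform of $\Phi$ with positive determinant. Hence, on the closed upper half-plane,

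$$
0\le\arg\Phi_t\le\pi,\qquad
\arg\Phi_t=\begin{cases}0&\text{on }[1,t),\\ \pi&\text{on }(t,\infty)\cup(-\infty,-1].\end{cases} \tag{2.1}
$$

For a list $\beta=(\beta_1,\dots,\beta_q)$ of points of $\Omega$, with $\infty$ allowed, put

$$
G_\beta(z)=k\,g(z,\infty)+\sum_{j=1}^qg(z,\beta_j).
$$

Part (a) of the next lemma is the Chebyshev–Markov construction [1]. Part (b) is a sharpened Bernstein–Walsh inequality; compare [12] for polynomials.

**Lemma 2.1.**

*(a) Let $\beta_1,\dots,\beta_q>1$ and $\Psi=\Phi^k\prod_j\Phi_{\beta_j}$. Then $r=\frac12(\Psi+1/\Psi)$ belongs to $\mathcal R_{p,q}$, $\max_E|r|=1$, and $|r|=\cosh G_\beta$ on $F$.*

*(b) If $r\in\mathcal R_{p,q}$ and $\max_E|r|=1$, then $|r|\le\cosh G_\beta$ on $F$ for some $\beta\in\Omega^q$.*

*Proof.* (a) Replacing $\Phi$ by $1/\Phi$ turns $\Psi$ into $1/\Psi$, so $r$ is rational in $z$. Its poles are the $\beta_j$ and a pole of order $k$ at infinity. Finally, $|\Psi|=1$ on $E$, $\Psi(1)=1$, and $\Psi=\pm e^{G_\beta}$ on $F$.

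(b) List the finite poles of $r$, and pad the list with $\infty$ to length $q$. The rational function $T(z)=2r(z)\overline{r(\bar z)}-1$ maps $E$ into $E$. Thus $g(T(z),\infty)-G_\beta(z)-G_{\bar\beta}(z)$ extends to a subharmonic function on $\Omega$ that tends to zero on $E$, and it is nonpositive. For $x\in F$ we have $G_{\bar\beta}(x)=G_\beta(x)$, so $2|r(x)|^2-1\le\cosh2G_\beta(x)$. ∎

### 2.3. The exponent and the lower bound

For $a<b\le c$, let $S_b=[a,b]$ and $R(z)=(z^2-1)(z-a)(z-b)$. Let $h_b$ be harmonic on $\hat{\mathbb C}\setminus(E\cup S_b)$, equal to 0 on $E$ and to 1 on $S_b$. Let $\tau_b$ be the probability measure on $S_b$ with density proportional to $|R|^{-1/2}$. It is the Green equilibrium measure of $S_b$ in $\Omega$ [11, §II.5], so

$$
\int g(z,t)\,d\tau_b(t)=m_b\,h_b(z), \tag{2.2}
$$

where $m_b=1/\operatorname{cap}(E,S_b)$. We write $\theta_b=h_b(\infty)$. Explicitly,

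$$
m_b=\pi\,\frac{\int_1^a|R|^{-1/2}dx}{\int_a^b|R|^{-1/2}dx},\qquad
\theta_b=\frac{\int_{-\infty}^{-1}|R|^{-1/2}dx}{\int_1^a|R|^{-1/2}dx}.
$$

Define

$$
M_b=m_b\big(p\,\theta_b+q\,(1-\theta_b)\big),\qquad M(p,q)=\inf_{a<b\le c}M_b. \tag{2.3}
$$

This is a Green version of the Mhaskar–Saff functional [11, §IV.1]. We prove Theorem 1.1 with (2.3) as the definition of $M$. Since (2.3) is homogeneous in $(p,q)$, the theorem then shows that it agrees with (1.2).

By (2.2), every $\beta\in\Omega^q$ satisfies

$$
\min_{S_b}G_\beta\le\int G_\beta\,d\tau_b=m_b\Big(k\theta_b+\sum_jh_b(\beta_j)\Big)\le M_b. \tag{2.4}
$$

Lemma 2.1(b) now gives

$$
\xi_{p,q}(E,F)\ge\xi_{p,q}(E,S_b)\ge\operatorname{sech}M_b, \tag{2.5}
$$

which proves the lower bound in Theorem 1.1. Exchanging $E$ and $S_b$ preserves $m_b$ and replaces $\theta_b$ by $1-\theta_b$. Hence (2.5) also holds when $p<q$.

If $q=0$, then $M_b=p\int g(x,\infty)\,d\tau_b(x)$, so $M=p\operatorname{arcosh}a$. The Chebyshev polynomial has $\xi(T_p)=\operatorname{sech}M$.

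### 2.4. Choosing the poles

Let $q>0$. For $a<b\le c$, define a measure on $S_b$ by

$$
d\nu(x)=\frac{\lambda-kx}{\pi\sqrt{|R(x)|}}\,dx, \tag{2.6}
$$

with $\lambda$ chosen so that $\nu(S_b)=q$. We call $b$ *admissible* if $\nu\ge0$, that is, if $\lambda\ge kb$. Equivalently,

$$
kJ(b)\le\pi q,\qquad J(b)=\int_a^b\sqrt{\frac{b-x}{(x-a)(x^2-1)}}\,dx. \tag{2.7}
$$

The function $J$ increases continuously from $J(a)=0$, so the admissible points form an interval $(a,b^*]$. Either $b^*=c$, or $\lambda=kb$ at $b=b^*$.

On the upper half-plane, take the branch $\sqrt{R(z)}\sim z^2$ and set

$$
H(z)=\int_1^z\frac{kt-\lambda}{\sqrt{R(t)}}\,dt .
$$

Extend $U=\operatorname{Re}H$ to the plane by $U(\bar z)=U(z)$. For $b=b^*$, this is the equilibrium potential underlying [8, 9].

**Lemma 2.2.** *Let $p\ge q>0$ be real, and let $b$ be admissible. Then*

$$
U(z)=k\,g(z,\infty)+\int g(z,t)\,d\nu(t),
$$

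*and on $S_b$ the function $U$ has the constant value*

$$
M_b=\int_1^a\frac{\lambda-kx}{\sqrt{|R(x)|}}\,dx. \tag{2.8}
$$

*If $b=b^*$, then $U\ge M_b$ on $F$ and $M_b=M(p,q)$.*

*Proof.* The derivative $H'$ is imaginary on $E\cup S_b$ and real on the rest of the real line. Thus $U$ is harmonic on $\mathbb C\setminus(E\cup S_b)$, vanishes on $E$, and equals the integral in (2.8) on $S_b$. Also $U=k\log|z|+O(1)$ at infinity.

On the upper side of $S_b$ we have $H'(x)\,dx=i\pi\,d\nu(x)$, so the distributional Laplacian of $U$ near $S_b$ is $-2\pi\nu$. This gives the representation of $U$. Integrating it against $\tau_b$ and using (2.2) identifies the constant as $M_b$.

Let $b=b^*$. If $b<c$, then $\lambda=kb$ and $H'>0$ on $(b,\infty)$. In either case, $U\ge M_b$ on $F$. For any $b'\in(a,c]$, (2.2) then gives $M_b\le\int U\,d\tau_{b'}\le M_{b'}$. ∎

> **Algorithm 1. Shifts of type $(p,q)$ for $E=[-1,1]$, $F=[a,c]$, $p\ge q$.**
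>
> If $q=0$, go to step 4.
>
> 1. If $kJ(c)\le\pi q$, set $b=c$. Otherwise solve $kJ(b)=\pi q$ for $b$.
> 2. Choose $\lambda$ so that the measure (2.6) has mass $q$.
> 3. For $j=1,\dots,q$, define the left shift $\beta_j$ by $\nu([a,\beta_j])=j-\frac12$.
> 4. For $i=1,\dots,p$, define the right shift $\alpha_i=\cos t_i$, where $t_i\in(0,\pi)$ solves
> $$kt+2\sum_{j=1}^q\arctan\Big(\sqrt{\tfrac{\beta_j+1}{\beta_j-1}}\,\tan\tfrac t2\Big)=\pi\big(i-\tfrac12\big).$$

The left side in step 4 is $\arg\Psi(\cos t+i0)$. The $\alpha_i$ are therefore the zeros of the function $r$ in Lemma 2.1(a). Every equation in the algorithm is scalar and monotone.

## 3. Convergence bounds

We first show that the geometry of type $(p,q)$ contains the rectangle that solves a balanced problem. We then show that the rest of the geometry contributes a term of favorable sign.

### 3.1. A rectangle inside the lopsided problem

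Let $p\ge q\ge1$ be integers and let $b$ be admissible. Suppose first that $k>0$. Put $\zeta=\lambda/k\ge b$ and

$$
s=M_b-U(\zeta)=\int_b^\zeta\frac{\lambda-kx}{\sqrt{R(x)}}\,dx .
$$

Since $U>0$ off $E$, we have $0\le s<M_b$. The minimum of $U$ on $[b,\infty)$ is $M_b-s$.

The function $H$ is a Schwarz–Christoffel map. From the argument of $H'$ on the real line, the mass of $\nu$, and the behavior $H'(z)\sim k/z$, its vertices are as follows.

| $z$ | $-\infty$ | $-1$ | $1$ | $a$ | $b$ | $\zeta$ | $+\infty$ |
|---|---|---|---|---|---|---|---|
| $H(z)$ | $\infty+i\pi p$ | $i\pi p$ | $0$ | $M_b$ | $M_b+i\pi q$ | $M_b-s+i\pi q$ | $\infty+i\pi q$ |

By the argument principle, $H$ maps the upper half-plane conformally onto the polygon with these vertices. The polygon consists of the rectangle

$$
\mathcal Q=(0,M_b)\times(0,\pi q)
$$

and the half-strip $(0,\infty)\times(\pi q,\pi p)$, joined along the segment $(0,M_b-s)+i\pi q$.

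The restriction $Z$ of $H^{-1}$ to $\mathcal Q$ extends continuously to $\overline{\mathcal Q}$. It maps:

- the left side into $E$;
- the bottom onto $[1,a]$;
- the right side onto $S_b$, with $H(x)=M_b+i\pi\nu([a,x])$;
- the top into the closed upper half-plane, and its rightmost part of length $s$ onto $[b,\zeta]$.

If $k=0$, the half-strip is absent, and the whole top is mapped onto $[b,\infty]\cup(-\infty,-1]$. In that case we put $s=\infty$.

### 3.2. The balanced problem

Fix any $M>0$ and write $w=u+iv$. Let $\eta$ map the cell $(0,M)\times(0,\pi)$ conformally onto the half-strip $(0,\infty)\times(0,\pi)$, fixing $0$ and $i\pi$ and sending $M+i\pi/2$ to infinity. By uniqueness, $\eta$ commutes with reflection in the line $v=\pi/2$. Put $\gamma(M)=\eta(M)>0$.

Reflection in the horizontal sides extends $\eta$ to the strip $0<u<M$, with $\eta(w+i\pi)=\eta(w)+i\pi$. On the line $u=M$,

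$$
\operatorname{Re}\eta\ge\gamma(M),\quad\text{with equality when }v\in\pi\mathbb Z. \tag{3.1}
$$

Let $\psi(w)=w-\eta(w)$ and $w_j=M+i\pi(j-\frac12)$. The boundary correspondence gives four properties.

1. $\psi$ has period $i\pi$, and $\psi(0)=0$.
2. $\psi$ is real when $0<u<M$ and $v\in\frac\pi2\mathbb Z$, and imaginary when $u=0$.
3. $d\operatorname{Im}\psi=dv$ on the line $u=M$, away from the $w_j$.
4. $\psi(w)-\log(w-w_j)$ is analytic at $w_j$, because $e^{-\eta}$ extends by reflection with a simple zero there.

At all other boundary points of the strip, $\psi$ is analytic by reflection.

**Lemma 3.1.** *We have $\operatorname{sech}\gamma(M)=\mu^{-1}(M)$. For $0\le u\le M$,*

$$
\psi'(u)\ge0,\qquad 0\le\psi(u)\le\log\big(1+e^{-2(M-u)}\big).
$$

*In particular, $M-\log2\le\gamma(M)\le M$.*

*Proof.* Let $\xi=\operatorname{sech}\gamma(M)$. The function $\cosh\eta$ maps the cell onto the upper half-plane, with the corners going to $\pm1$ and $\pm1/\xi$. The elliptic sine of modulus $\xi$ does the same for a rectangle with sides $2K(\xi)$ and $K(\sqrt{1-\xi^2})$. The side corresponding to $[-1,1]$ has length $\pi$ in the first rectangle and $2K(\xi)$ in the second. Comparing aspect ratios gives $M=\mu(\xi)$.

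Next, let

$$
\psi_1(w)=\log\big(1+e^{2(w-M)}\big)-\log\big(1+e^{-2(w+M)}\big).
$$

After reflection in $u=0$, both $\operatorname{Im}\psi$ and $\operatorname{Im}\psi_1$ are bounded harmonic functions on $(-M,M)\times(0,\pi/2)$. They are even in $u$ and vanish on the horizontal sides. On $u=M$,

$$
\operatorname{Im}\psi=v,\qquad \operatorname{Im}\psi_1=v-\arg\big(1+e^{-4M-2iv}\big)\ge v.
$$

The maximum principle gives $0\le\operatorname{Im}\psi\le\operatorname{Im}\psi_1$. Differentiating in $v$ at $v=0$ yields $0\le\psi'(u)\le\psi_1'(u)$, and integration from 0 gives the bound on $\psi$. Finally, $\psi(M)=M-\gamma(M)$. ∎

### 3.3. A comparison identity

The next proof is a summation argument of Abel–Plana type, with $\psi'$ as the kernel.

**Proposition 3.2.** *Let $p\ge q\ge1$ be integers, let $b$ be admissible, and define $\beta_j$ by $\nu([a,\beta_j])=j-\frac12$. Construct $\eta$ for the width $M_b$. Then, for $x\in S_b\setminus\{\beta_1,\dots,\beta_q\}$,*

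$$
G_\beta(x)=\operatorname{Re}\eta(H(x))+\Delta(x),\qquad 0\le\Delta(x)\le\log(1+e^{-2s}).
$$

*Proof.* By continuity we may assume $a<x<b$. Let $w_x=H(x)$, and on $\mathcal Q$ define

$$
f(w)=\log\Phi_x(Z(w)).
$$

This function is analytic in $\mathcal Q$ and continuous on $\overline{\mathcal Q}$, except for a logarithmic singularity at $w_x$. Its real part is $g(x,Z(w))$, which vanishes on the left side.

By (2.1), $0\le\operatorname{Im}f\le\pi$. Moreover, $\operatorname{Im}f=0$ on the bottom and on the right side below $w_x$, while $\operatorname{Im}f=\pi$ on the right side above $w_x$.

Integrate $f\,d\psi$ counterclockwise around $\partial\mathcal Q$, with small semicircular indentations into $\mathcal Q$ at $w_x$ and at $w_1,\dots,w_q$. The integral is zero. We compute the imaginary part of each contribution as the radii tend to zero.

*Left side and bottom.* On the left, $f$ and $d\psi$ are both imaginary. On the bottom, both are real. Neither side contributes.

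*Indentations.* The one at $w_x$ contributes nothing in the limit. The one at $w_j$ runs clockwise around a simple pole of $\psi'$ with residue 1. Since $Z(w_j)=\beta_j$, it contributes $\operatorname{Im}(-i\pi f(w_j))=-\pi g(x,\beta_j)$.

*Right side.* Here $\operatorname{Im}(f\,d\psi)=\operatorname{Re}f\,dv+\operatorname{Im}f\,d\operatorname{Re}\psi$. By property 4, the values of $\operatorname{Re}\psi$ at the two ends of each indentation differ by $o(1)$. The contribution is therefore

$$
\pi\int g(x,t)\,d\nu(t)+\pi\big(\psi(M_b)-\operatorname{Re}\psi(w_x)\big).
$$

*Top.* By periodicity, the contribution is $-\int_0^{M_b}\operatorname{Im}f(u+i\pi q)\,\psi'(u)\,du$.

Add these terms and write $\psi(M_b)=\int_0^{M_b}\psi'(u)\,du$. The result is

$$
\sum_jg(x,\beta_j)-\int g(x,t)\,d\nu(t)=-\operatorname{Re}\psi(w_x)+\Delta(x), \tag{3.2}
$$

where

$$
\Delta(x)=\int_0^{M_b}\Big(1-\frac{\operatorname{Im}f(u+i\pi q)}{\pi}\Big)\psi'(u)\,du. \tag{3.3}
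$$

By Lemma 2.2, the left side of (3.2) is $G_\beta(x)-M_b$. Also $\operatorname{Re}\psi(w_x)=M_b-\operatorname{Re}\eta(w_x)$. This proves the identity.

The factor in parentheses in (3.3) lies in $[0,1]$, and $\psi'\ge0$, so $\Delta\ge0$. If $k=0$, the factor vanishes identically by (2.1). If $k>0$, it vanishes for $u\ge M_b-s$, since there $Z(u+i\pi q)\in[b,\zeta]$. Lemma 3.1 then gives $\Delta(x)\le\psi(M_b-s)\le\log(1+e^{-2s})$. ∎

*Proof of Theorem 1.1.* The lower bound is (2.5). For the upper bound, we claim that the poles of Algorithm 1 satisfy

$$
\min_FG_\beta\ge\gamma(M)\ge M-\log2. \tag{3.4}
$$

For $q=0$, the minimum equals $M$, and the claim follows from Lemma 3.1.

Let $q\ge1$ and $b=b^*$, so that $M_b=M$. The function $G_\beta-U$ is harmonic on $\Omega\setminus S_b$, including at infinity, and vanishes on $E$. On $S_b$ it is at least $\gamma(M)-M$, by Proposition 3.2 and (3.1). This number is nonpositive, so the minimum principle gives $G_\beta-U\ge\gamma(M)-M$ everywhere. Since $U\ge M$ on $F$, we obtain (3.4).

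Lemmas 2.1(a) and 3.1 now give $\xi(r)\le\operatorname{sech}\gamma(M)=\mu^{-1}(M)$. Finally,

$$
\operatorname{sech}\gamma(M)\le e^{M-\gamma(M)}\operatorname{sech}M\le2\operatorname{sech}M,
$$

and $2\operatorname{sech}M$ is at most both $2\xi_{p,q}$ and $4e^{-M}$. ∎

### 3.4. The limiting constant

When $s$ is large, Proposition 3.2 says that $1/r$ nearly equioscillates on $S_b$. An argument of de la Vallée Poussin type turns this into a lower bound.

**Lemma 3.3.** *For integers $p\ge q\ge1$ and every admissible $b$,*

$$
\xi_{p,q}(E,F)\ge\frac{\mu^{-1}(M_b)}{1+e^{-2s}}.
$$

*Proof.* Take $\beta$ as in Proposition 3.2, and let $x_l=Z(M_b+i\pi l)$ for $l=0,\dots,q$. These points interlace the $\beta_j$, and

$$
G_\beta(x_l)\le\gamma(M_b)+\log(1+e^{-2s}).
$$

We have $\operatorname{sech}(\gamma+t)\ge e^{-t}\operatorname{sech}\gamma$ for $t\ge0$. By Lemma 2.1(b), it thus suffices to show that no $\hat\beta\in\Omega^q$ has $G_{\hat\beta}(x_l)>G_\beta(x_l)$ for all $l$.

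Suppose that one does. Use the coordinate $y=1/\Phi(z)$ in the unit disk. The Green function decreases with hyperbolic distance, so projecting each $\hat\beta_j$ onto the geodesic $(-1,1)$ does not decrease $G_{\hat\beta}(x_l)$. We may therefore assume that its coordinate is real.

Let $P$ and $\hat P$ be the products $\prod_j(y-y_j)/(1-y_jy)$ formed from the coordinates $y_j$ of $\beta$ and of $\hat\beta$. At the $q+1$ points $1/\Phi(x_l)$, the function $P$ alternates in sign and $|\hat P|<|P|$. Hence $P-\hat P$ is not identically zero and has $q$ distinct zeros in $(0,1)$.

Since $P(1/y)=1/P(y)$, and likewise for $\hat P$, the numerator of $P-\hat P$ over the common denominator also vanishes at the reciprocals of these zeros. It vanishes at $y=1$ as well. This gives $2q+1$ zeros of a nonzero polynomial of degree at most $2q$, a contradiction. ∎

For $p=q$ we have $s=\infty$, and the lemma recovers $\xi_{p,p}=\mu^{-1}(M)$. For $p>q$, however, $s=0$ whenever $b=b^*<c$. The remedy is to shorten $S_b$ slightly. This increases $s$ much faster than it increases $M_b$.

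*Proof of Theorem 1.2.* By Theorem 1.1 we need only a lower bound, and we may assume $p>q$. Let $b=b^*$, and let primes denote the objects belonging to a point $b'\in(a,b)$. Write $M'=M_{b'}\ge M$ and $\delta=(b-b')/(b-a)$.

Since $\nu'$ is supported in $S_b$, (2.2) gives $\int U'\,d\tau_b=M$. Also $U'=M'$ on $S_{b'}$ and $U'\ge M'-s'$ on $[b',b]$. Therefore

$$
M'-M\le s'\,\tau_b([b',b]). \tag{3.5}
$$

Next, consider $V=U-U'+M'-M$. It is nonnegative on $E\cup S_{b'}$. On the complement in $\hat{\mathbb C}$ it is superharmonic, with Riesz measure $\nu|_{(b',b]}$. Thus $V\ge0$, and $V$ dominates the Green potential of that measure in the subdomain $\mathbb C\setminus(-\infty,b']$.

The Green function of this subdomain at the pair $(b,t)$ is $\log\frac{1+\sqrt\rho}{1-\sqrt\rho}$, where $\rho=(t-b')/(b-b')$. It exceeds 1 for $\frac12\le\rho<1$. Since $V(b)=M'-U'(b)\le s'$, we get

$$
s'\ge\nu\big([\tfrac12(b+b'),b]\big). \tag{3.6}
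$$

The factor $x^2-1$ is bounded above and below on $F$. Hence $\tau_b$ is comparable to the arcsine distribution of $S_b$, with constants depending only on $F$. Moreover,

$$
\frac{d\nu}{d\tau_b}(x)=\frac{q\,(\zeta-x)}{\int(\zeta-t)\,d\tau_b(t)}\ge q\,\frac{\zeta-x}{\zeta-a}\ge q\,\frac{b-x}{b-a}.
$$

So (3.5) and (3.6) give

$$
M'-M\le c_1s'\delta^{1/2},\qquad s'\ge c_2\,q\,\delta^{3/2}, \tag{3.7}
$$

where $c_1,c_2>0$ depend only on $F$.

If $s\ge\log q$, take $b'=b$. Otherwise, $s'$ is continuous in $b'$ and exceeds $\log q$ at $\delta=\frac12$ when $q$ is large. We can then choose $b'$ with $s'=\log q$. In both cases, (3.7) leaves us with

$$
s'\ge\log q,\qquad M'-M=O\big(q^{-1/3}\log^{4/3}q\big).
$$

Finally, $M'\ge M\ge q\,m_c$, so $\mu^{-1}(M')=4e^{-M'}(1+O(e^{-2qm_c}))$. Lemma 3.3, applied at $b'$, completes the proof. ∎

## 4. Applications and examples

As in [2], let a right step cost $C_R>0$ and a left step cost $C_L>0$. For a tolerance $0<\varepsilon<1$, the least cost that certifies this tolerance through (Z3) is

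$$
\operatorname{cost}(\varepsilon)=\min\{pC_R+qC_L:\ \xi_{p,q}(E,F)\le\varepsilon\}.
$$

Both $p\ge q$ and $p<q$ are allowed in the minimum. We write $L=\operatorname{arcosh}(1/\varepsilon)$.

### 4.1. Example 1: The cheapest mix of left and right steps

Let $\theta=C_R/(C_L+C_R)$. After exchanging the two sides of the equation if necessary, we may assume $\theta\le\theta_c$. The harmonic measure $\theta_b$ increases continuously from 0 to $\theta_c$, so there is a $b\in(a,c]$ with $\theta_b=\theta$.

**Theorem 4.1.** *For two intervals, with this choice of $b$,*

$$
\frac{L}{m_b}\;\le\;\frac{\operatorname{cost}(\varepsilon)}{C_L+C_R}\;\le\;\frac{L+\log2}{m_b}+1 .
$$

*The upper bound is met by Algorithm 1 with $p=\lceil p^*\rceil$ and $q=\lceil q^*\rceil$, where*

$$
\frac{p^*}{q^*}=1+\frac{\pi}{J(b)},\qquad m_b\big(p^*\theta+q^*(1-\theta)\big)=\mu(\varepsilon).
$$

*Proof.* For this $b$, we have $M_b=m_b(pC_R+qC_L)/(C_L+C_R)$. If $\xi_{p,q}\le\varepsilon$, then (2.5) gives $M_b\ge L$, which is the lower bound.

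For the real pair $(p^*,q^*)$, equality holds in (2.7). Thus $b=b^*$, and Lemma 2.2 gives $M(p^*,q^*)=\mu(\varepsilon)$. By (2.3), rounding up does not decrease $M$, so Theorem 1.1 gives $\xi(r)\le\varepsilon$. The rounding adds at most $C_L+C_R$ to the cost. Lemma 3.1 with $M=\mu(\varepsilon)$ gives $\mu(\varepsilon)\le L+\log2$. ∎

Up to the gap between these bounds, the best lopsided run on $(E,F)$ costs the same as a balanced run on the shortened pair $(E,[a,b])$. Lengthening $F$ beyond $b$ changes neither bound.

When $C_L=C_R$, symmetry gives $b=a+2$, so the longer interval is cut to the length of the shorter. Let $\delta=(a-1)/(a+3)$ and $K'=K(\sqrt{1-\delta^2})$. Rescaling the two intervals to $\pm[\delta,1]$ gives $J(b)=K'-\pi/2$, and hence

$$
\frac{p^*}{p^*+q^*}=\frac12+\frac{\pi}{4K'} .
$$

Equal costs are the case for which Le Bailly and Thiran [8] gave an explicit choice of $(p,q)$. Theorem 4.1 allows any cost ratio and bounds the loss at every tolerance.

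### 4.2. Example 2: When is a one-sided iteration best?

The applications in [2] use only right steps. Let $\phi=\operatorname{arcosh}a$, which is the one-sided rate $\mathscr F(1)$. The one-sided run takes $p_0=\lceil L/\phi\rceil$ steps. The next result locates the cost ratio at which it stops being the cheapest.

**Proposition 4.2.** *Suppose that $a\le3/2$, $c-a\ge a-1$, and $\varepsilon\le10^{-3}$.*

*(a) If $C_L/C_R\ge\log(30L)/\phi+1$, then $\operatorname{cost}(\varepsilon)=p_0C_R$.*

*(b) If $C_L/C_R\le\log(eL)/\phi-2$, then a run with one left step certifies $\varepsilon$ at a cost below $p_0C_R$.*

*Proof.* The hypotheses give $\phi<1$ and $L>7.6$. We use the formula

$$
g(\cosh\sigma,\cosh\phi)=\log\frac{\sinh((\sigma+\phi)/2)}{\sinh((\sigma-\phi)/2)},\qquad\sigma>\phi. \tag{4.1}
$$

(a) Let $b=\cosh(\phi+\phi/L)$. Then $b-1\le2(a-1)$, so $b\le c$. The complement of $E\cup S_b$ is conformally equivalent to the unit disk slit along $[0,\rho]$, where $\rho=e^{-g(a,b)}$. By (4.1), $\rho\ge1/(2.6L)$. Hence

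$$
m_b=\mu(\rho)\le\log(4/\rho)\le\log(11L).
$$

By (2.2), also $m_b\theta_b\le g(b,\infty)=\phi(1+1/L)$.

Suppose that $\xi_{p,q}\le\varepsilon$ and $p<p_0$. Then $p\phi<L$ and $q\ge1$. By (2.5), $M_b\ge L$, so

$$
L-p\phi\le1+q\log(11L)\le q\log(30L).
$$

It follows that $p_0-p\le q\,(1+\log(30L)/\phi)\le qC_L/C_R$. The run therefore costs at least $p_0C_R$.

(b) Take $q=1$, $\beta_1=a$, and $k=\lceil(L-\log(eL))/\phi\rceil$, so that $k\phi\ge L/2$. At $x=\cosh(\phi(1+t))$ with $t>0$, formula (4.1) gives $g(x,a)\ge\log(2/t)$. Thus

$$
G_\beta(x)\ge k\phi(1+t)+\log(2/t)\ge k\phi+\log(2ek\phi)\ge L .
$$

Lemma 2.1(a) gives $\xi_{k+1,1}\le\varepsilon$. The cost is $(k+1)C_R+C_L<C_RL/\phi\le p_0C_R$. ∎

The break-even cost ratio is thus $(\log\log(1/\varepsilon)+O(1))/\mathscr F(1)$. In Example 1 of [2], with $N$ grid points in each direction, $\phi\approx\pi/(N+1)$ and $\varepsilon=10^{-8}$. There the break-even cost of a left step lies between about $1.3N$ and $2.0N$ right steps.

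### 4.3. Example 3: Nonnormal $A$ and Hermitian $B$

In the model problem of [2], $A$ is real and nonsymmetric, while $B$ is symmetric. The field of values $W(A)$ is then convex and symmetric about the real axis. Our poles carry over to this setting, because (3.4) is conformally invariant.

Let $E$ now be a compact convex set, symmetric about the real axis and containing more than one point. Let $F$ be a compact real interval of positive length, disjoint from $E$. After a reflection, we may assume that $F$ lies to the right of $E$. Let $\Phi_E$ be the exterior Riemann map of $E$, with $\Phi_E'(\infty)>0$. Then $\chi=\frac12(\Phi_E+1/\Phi_E)$ maps the exterior of $E$ onto that of $[-1,1]$, and $\chi(F)$ is an interval in $(1,\infty)$.

We choose the zeros by the Faber transform, following Beckermann and Reichel [4]. Let $f(w)=\sum_{n\ge1}f_nw^n$ be analytic and bounded by 1 on the closed unit disk. Let $\mathcal Ff=\sum_nf_nF_n$, where the $F_n$ are the Faber polynomials of the convex set $E$. We use two published facts:

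- $\|(\mathcal Ff)(A)\|_2\le2$ whenever $W(A)\subseteq E$ [4]. In particular, $|\mathcal Ff|\le2$ on $E$.
- $|\mathcal Ff-f\circ\Phi_E|\le1$ on $\partial E$. This follows from the representation in [7], which expresses $(\mathcal Ff)(z)$ as the integral of $f$ against a positive measure of mass 2 on the circle, with an atom of mass at least 1 at $\Phi_E(z)$.

**Theorem 4.3.** *Let $E$ and $F$ be as above, let $p>q\ge0$, and let $M$ be the exponent of the pair $([-1,1],\chi(F))$. If $M>\log2$, then*

$$
e^{-M}\le\xi_{p,q}(E,F)\le\frac{4}{e^M-2}.
$$

*Moreover, there are shifts, depending only on $E,F,p,q$, such that*

$$
\|X_{p+q}-X\|_2\le\frac{4}{e^M-2}\,\|X\|_2
$$

*whenever $W(A)\subseteq E$ and $B$ is Hermitian with spectrum in $F$.*

*Proof.* If $r\in\mathcal R_{p,q}$ and $\max_E|r|=1$, the maximum principle gives $\log|r|\le G_\beta\circ\chi$ for some $\beta\in\Omega^q$. The lower bound follows from (2.4).

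For the upper bounds, let $\beta$ be the list of poles from Algorithm 1 for $([-1,1],\chi(F))$. Put

$$
f(w)=w^k\prod_{j=1}^q\frac{1-\Phi(\beta_j)w}{w-\Phi(\beta_j)},\qquad r=\mathcal Ff.
$$

The function $f$ is a Blaschke product with $f(0)=0$. Its Faber transform is the sum of the principal parts of $f\circ\Phi_E$ outside $E$, including the polynomial part at infinity. Thus $r$ has type $(p,q)$, with finite poles $\chi^{-1}(\beta_j)$.

The difference $r-f\circ\Phi_E$ is analytic outside $E$, including at infinity, so its modulus there is at most 1. By (3.4), $|f\circ\Phi_E|\ge e^M/2$ on $F$. Hence $|r|\ge e^M/2-1$ on $F$. Together with $|r|\le2$ on $E$, $\|r(A)\|_2\le2$, and (1.1), this proves both upper bounds. ∎

The leading constant is again 4, with no additional factor for the nonnormality of $A$. The argument does need $F$ to be an interval, through the boundary conditions in Proposition 3.2. We do not know whether $\xi_{p,q}\le Ce^{-M}$ holds with an absolute constant $C$ for all types and all pairs of disjoint compact convex sets.

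## References

[1] N. I. Achieser, *Theory of Approximation*, Ungar, New York, 1956.

[2] L. Batakci and H. Wilber, *A fast iterative solver for lopsided Sylvester matrix equations*, arXiv:2611.25245, 2026.

[3] B. Beckermann and T. Helart, *On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients*, arXiv:1707.07871, 2017.

[4] B. Beckermann and L. Reichel, *Error estimates and evaluation of matrix functions via the Faber transform*, SIAM J. Numer. Anal., 47 (2009), pp. 3849–3883.

[5] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

[6] A. A. Gonchar, *Zolotarev problems connected with rational functions*, Math. USSR-Sb., 7 (1969), pp. 623–635.

[7] T. Kővari and Ch. Pommerenke, *On Faber polynomials and Faber expansions*, Math. Z., 99 (1967), pp. 193–206.

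[8] B. Le Bailly and J.-P. Thiran, *Optimum parameters for the generalized ADI method*, Numer. Math., 80 (1998), pp. 377–395.

[9] A. L. Levin and E. B. Saff, *Optimal ray sequences of rational functions connected with the Zolotarev problem*, Constr. Approx., 10 (1994), pp. 235–273.

[10] D. Rubin, A. Townsend, and H. Wilber, *Bounding Zolotarev numbers using Faber rational functions*, Constr. Approx., 56 (2022), pp. 207–232.

[11] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

[12] K. Schiefermayr, *A lower bound for the norm of the minimal residual polynomial*, Constr. Approx., 33 (2011), pp. 425–432.
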